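# Stable but Not Isometric: The Jacobian Spectrum of Deep ResNet with a Scaling Factor τ

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yu, Yi, Chen and Liu identified $\tau=1/\sqrt L$ as the sharp scale for bounding the largest singular value of the Jacobian of the $L$-block ResNet $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$. We determine the rest of the spectrum at initialization. At this scale the singular values have a limit law, however the width and the depth tend to infinity. The law is very far from an isometry. For a stretch of blocks away from the input, the fraction of singular values below $\varepsilon$ is asymptotic to an explicit constant times $\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}$. Above this scale, we compute the full Lyapunov spectrum of the wide network as a one-variable maximization. Its upper edge is only about $0.21$ times the growth rate of the forward signal. Both results come from a variational formula in which the inactive neurons act as requests to a cache.

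## 1 Introduction

The residual network (ResNet) of He et al. [1] applies a ReLU $\phi$ after each skip connection. Zhang et al. [2] study it through the block

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$

where $W_l\in\mathbb R^{m\times m}$ and $\tau$ is a scaling factor. Signals and gradients travel between blocks $a$ and $b$ through the Jacobian

$$J_{a,b}=D_b(I+\tau W_b)\cdots D_{a+1}(I+\tau W_{a+1}),\tag{2}$$

where the $D_l$ are the diagonal activation matrices. They bound $\|J_{a,b}\|$ when $\tau^2L$ is a small constant, and they show that the forward signal explodes when $\tau\ge L^{-1/2+c}$. These results concern the top of the spectrum. We ask

> "What does the scaling factor do to the other $m-1$ singular values?"

There is a natural guess. For small $\tau$, a vanishing fraction of the neurons is inactive in a typical block, so the network looks almost linear. Also, when the activation sits inside the branch, free probability gives one universal spectrum, bounded away from zero, for every activation function [4, 5]. One might expect the same spectrum here.

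The guess is wrong. Our contributions are the following.

- For $\tau=\Theta(1/\sqrt L)$, the singular values of $J_{a,b}$ have a limit law, with no condition relating width to depth.
- If $a$ is proportional to $L$, the $y$-quantile of this law is $\exp\{-(\frac32K+o(1))\,y^{-2}\log(1/y)\}$ as $y\to0$, with an explicit $K$. If $a=0$, exactly half of the mass is at zero.
- For $1/\sqrt L\ll\tau\ll1$, we compute the whole Lyapunov spectrum of the wide network.

The difficulty is that the $D_l$ are strongly dependent. Each neuron performs a reflected random walk, so its inactive blocks cluster like the zeros of Brownian motion. The key step is a max–min formula for $\log\det(I+zJ^TJ)$ in terms of the activation history of one neuron. Test functions in this formula give bounds in both directions, and the bounds survive the singular limit $\tau\to0$.

### 1.1 Related works

Pennington et al. [3] used free probability to study the Jacobian spectra of feedforward networks. The closest works to ours are Tarnowski et al. [4] and Ling et al. [5], who treat blocks $h+\phi(Wh)$. Their calculation multiplies the $S$-transforms of the layers. This is not available for (2), where dependent matrices $D_l$ act on the skip connection itself.

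Newman [6] computed Lyapunov spectra of isotropic random products. Haas et al. [7] study Lyapunov exponents of deep Jacobians through products of i.i.d. matrices. Clark [8] and Wang and Dai [9] recently studied the full Lyapunov spectrum of random recurrent networks. The latter use a path-dependent Dyson equation of operator-valued type [10], and our Theorem 1 is a variational counterpart of such equations. To our knowledge, the depth limits in Theorems 2–4 are new.

Large-depth limits with the activation inside the branch are studied in [11, 12]. Zhang and Schaeffer [13] view the outer ReLU as an obstacle in a deterministic flow.

We borrow several tools: Lindley's recursion [14], Gaussian conditioning [15], the comparison of expected and typical determinants by concentration [16], and the idea of optimal offline caching [17].

## 2 Preliminaries

We use the residual stack of [2], with a fixed unit input $x$.

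- Input layer: $h_0=\phi(Ax)$, where $\phi(\cdot)=\max\{0,\cdot\}$.
- Residual blocks: (1) for $l=1,\dots,L$, with $D_l=\mathrm{diag}(\mathbf 1\{h_l>0\})$.
- Initialization: all entries are independent, $\mathcal N(0,2/m)$ in $A$ and $\mathcal N(0,1/m)$ in $W_l$.

Put $\delta=\tau^2$. Block $l$ sits at *time* $l\delta$, and $T=(b-a)\delta$ is the duration of $J_{a,b}$. The diagonal entries of $D_l$ are called *gates*, and a gate equal to $0$ is *closed*. We write $\mu[M]$ for the empirical distribution of the singular values $\sigma_1\ge\dots\ge\sigma_m$ of $M$. Convergence of measures is weak convergence.

One neuron of the wide network is described by

$$H_0=\phi(\sqrt2\,\xi_0),\qquad H_l=\phi\big(H_{l-1}+\tau\sqrt{v_{l-1}}\,\xi_l\big),\qquad v_l=\mathbb EH_l^2,\qquad d_l=\mathbf 1\{H_l>0\},\tag{3}$$

where the $\xi_l$ are i.i.d. standard Gaussians.

For the continuous version, let $B$ be a Brownian motion and set $Y(u)=H_0+\int_0^ue^{r/2}dB(r)$. Let $\mathcal D$ be the zero set of the reflected process $Y(u)-\min\{0,\min_{[0,u]}Y\}$. By Lévy's theorem this process has the law of $|Y|$. Moreover $|Y(u)|$ has the law of $\sqrt{e^u\pm1}\,|\xi_0|$ with a fair choice of sign. The reflection principle gives

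$$\mathbb P(\mathcal D\cap[u,u']\ne\emptyset)=\frac1\pi\sum_\pm\arctan\sqrt{\frac{e^{u'}-e^u}{e^u\pm1}}.\tag{4}$$

As $u'\downarrow u$, this is asymptotic to $2\kappa(u)\sqrt{u'-u}$, locally uniformly in $u>0$, where

$$\kappa(u)=\frac1{2\pi}\sum_\pm(1\pm e^{-u})^{-1/2}.\tag{5}$$

Let $\mathcal D_\infty$ be the set obtained by starting from $|\xi_0|$ instead of $H_0$. It has the law of the zero set of a stationary Ornstein–Uhlenbeck process. Its first point $U$ satisfies

$$\mathbb P(U>r)=\tfrac2\pi\arcsin e^{-r/2},\tag{6}$$

so $e^{-U}$ has the arcsine law. Let $\nu(d\ell)$ be the mean number of gaps of $\mathcal D_\infty$ of length $\ell$ per unit time. Stationarity gives $\mathbb P(U>r)=\int(\ell-r)_+\nu(d\ell)$. Hence $\nu((r,\infty))$ is the density of $U$, and $\int\ell\,\nu(d\ell)=1$.

## 3 The Spectrum of ResNet for $\tau=\Theta(1/\sqrt L)$

In this section we describe the wide limit at finite depth, let the depth grow, and then find the lower tail of the limit.

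### 3.1 A variational formula at finite depth

For $q_l\ge0$ and $\theta_l\in\mathbb R$, where $a<l\le b$, put

$$\alpha_l=\delta\sqrt{q_l}\,e^{\theta_l},\qquad \beta_l=\delta\sqrt{q_l}\,e^{-\theta_l},\qquad Q=\delta\sum_lq_l.$$

For $z>0$, define

$$Z(q,\theta)=(1\;\;1)\,M_b\cdots M_{a+1}\binom1z,\qquad M_l=\begin{pmatrix}1&0\\0&d_l\end{pmatrix}\begin{pmatrix}1&0\\\alpha_l&1\end{pmatrix}\begin{pmatrix}1&\beta_l\\0&1\end{pmatrix}.\tag{7}$$

This is a sum over the paths of a switch. Starting *on* has weight $z$, and starting *off* has weight $1$. In block $l$ the switch may first turn off, with weight $\beta_l$, and may then turn on, with weight $\alpha_l$. A path is *admissible* if it is off at the end of every block with $d_l=0$. The path that is always off shows that $Z\ge1$.

**Theorem 1.** *Fix $\tau,a,b$. As $m\to\infty$, $\mu[J_{a,b}]$ converges in probability to a deterministic, compactly supported law $\mu^\tau_{a,b}$. For every $z>0$,*

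$$\Phi(z):=\int\log(1+z\sigma^2)\,\mu^\tau_{a,b}(d\sigma)=\sup_q\,\inf_\theta\,\{\mathbb E\log Z(q,\theta)-Q\}.\tag{8}$$

*Proof Outline.* After decoupling the weights from the gates, we expand the expected determinant in minors. This gives $m$ switches that interact only through the constraint that the number of switches on is conserved. The variables $\theta_l$ enforce the constraint, and the $q_l$ generate the factorials that come from Gaussian minors. The full proof is in Appendix B. ∎

The switches that are off form a cache of fixed size. The cache must hold every neuron whose gate is closed, and each replacement carries a small weight. Small singular values correspond to small caches.

### 3.2 The spectrum converges as width and depth grow

**Theorem 2.** *Let $0\le s<t$. There is a law $\mu_{s,t}$ with the following property. If $\tau\to0$, $a\tau^2\to s$ and $b\tau^2\to t$, then $\mu^\tau_{a,b}\to\mu_{s,t}$. If also $m\to\infty$, at any rate, then $\mu[J_{a,b}]\to\mu_{s,t}$ in probability.*

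*Proof.* We compare Wiener chaos expansions for different values of $\tau$. See Appendix C. ∎

For example, when $\tau=1/\sqrt L$, the map that back-propagates gradients from the last block to block $\lfloor sL\rfloor$ has limit spectrum $\mu_{s,1}$.

### 3.3 The lower tail is logarithmically heavy

**Theorem 3.** *Let $0<s<t$ and*

$$K=\int_s^t\kappa(u)^2\,du=\frac1{2\pi^2}\Big[\tfrac12\log(e^{2u}-1)+\operatorname{arcosh}e^u\Big]_{u=s}^{u=t}.$$

*Then, as $\varepsilon\to0$,*

$$\mu_{s,t}([0,\varepsilon])\sim\sqrt{\frac{3K}4\cdot\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}.\tag{9}$$

*For $s=0$ and every $t>0$, we have $\mu_{0,t}(\{0\})=1/2$.*

*Proof Outline.* Take $z=e^R$ and a cache holding a fraction $y$ of the neurons. The best policy keeps a neuron in the cache during those gaps of $\mathcal D$ that are shorter than $(y/\kappa)^2$. It makes $K/y$ replacements per neuron, each costing a factor $y^{3+o(1)}$. This suggests

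$$\Phi(e^R)-R\approx\max_y\{-Ry-3Ky^{-1}\log(1/y)\}\sim-\sqrt{6KR\log R}.$$

Appendix D proves this by matching bounds in (8), and then applies a Tauberian theorem. ∎

So for $s>0$ the limit has no atom at zero, yet even $\int|\log\sigma|^{1/2}d\mu_{s,t}$ is infinite. Making $\tau^2L$ a smaller constant changes $K$ but not the form of (9).

### 3.4 Comparison with simpler models

Two simplifications give wrong answers, in opposite directions. Dropping the gates gives the law of [4, 5], which has no mass near zero. Making the gates independent across blocks, with the correct marginals, gives the mean squared singular value $\prod_l(1+\delta)\mathbb P(d_l=1)$. This tends to zero, because (4) and Lemma 1 below imply $\sum_l\mathbb P(d_l=0)\to\infty$. The clustering of closed gates is therefore what keeps the Jacobian from vanishing, and it also produces the tail (9).

## 4 The Lyapunov Spectrum for $\tau\gg1/\sqrt L$

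We now let the duration $T$ diverge. This includes the unstable regime $\tau=L^{-1/2+c}$ of [2], for $0<c<1/2$. With $U$ as in (6) and $\omega=\sqrt{q+\lambda^2/4}$, define

$$G(\lambda,q)=\mathbb E\,\frac{q}{\lambda/2+\omega\coth(\omega U)},\qquad F(\lambda)=\sup_{q>0}\{G(\lambda,q)-q\}.\tag{10}$$

**Theorem 4.** *Suppose that $\tau\to0$, $T\to\infty$ and $\liminf a\tau^2>0$. Under $\mu^\tau_{a,b}$, the law of $T^{-1}\log\sigma^2$ converges to the probability measure $\Lambda$ on $\mathbb R$ determined by*

$$\int(y-\lambda)_+\,\Lambda(dy)=F(\lambda)\qquad\text{for all }\lambda\in\mathbb R.$$

*The mean of $\Lambda$ is $-\infty$. The top of its support is the unique positive root $\lambda_*\approx0.21$ of*

$$\lambda+\frac{\Gamma(\lambda+1/2)}{\sqrt\pi\,\Gamma(\lambda+1)}=1.$$

*Proof.* The objective in (8) is concave in $q$ and convex in $\theta$. Averaging over shifts reduces it to constant $q$ and linear $\theta$. See Appendix E. ∎

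Since $J_{a,b}h_a=h_b$, the wide network has $\sigma_1^2\ge v_b/v_a=e^{(1+o(1))T}$ by Lemma 1. The forward explosion is thus an outlier with exponent at least $1$, well above the edge $\lambda_*$ of the bulk.

As a check, setting $U=\infty$ removes the gates. Then (10) gives $F(\lambda)=(1-\lambda)^2/4$ on $[-1,1]$. This is the uniform Lyapunov spectrum known for the linear flow [6].

## 5 Conclusion

The scale $\tau=1/\sqrt L$ stabilizes the ResNet (1) but does not make it well conditioned. We found the exact lower tail of its spectrum at this scale, and the Lyapunov spectrum above it. All results concern initialization, and Theorem 4 takes the width to infinity first. It remains open to reverse that order, and to find the lower tail of the nonzero half of $\mu_{0,t}$.

## A Useful Lemmas

We use the following standard facts.

- **(F1)** $\mathbb P(\|W_l\|>2+r)\le e^{-mr^2/2}$. A $C$-Lipschitz function $f$ of standard Gaussians satisfies $\mathbb Ee^{r(f-\mathbb Ef)}\le e^{r^2C^2/2}$.
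- **(F2)** $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$. A perturbation of rank $k$ moves the distribution function of $\mu[M]$ by at most $k/m$.
- **(F3)** $\sigma_{i+j-1}(MM')\le\sigma_i(M)\sigma_j(M')\le\sigma_{i+j-m}(MM')$, each inequality holding whenever its indices are in range.

Let $\hat h_l=h_l/\|h_l\|$, or a fixed unit vector if $h_l=0$. The vectors $\boldsymbol\xi_l=\sqrt m\,W_l\hat h_{l-1}$ are i.i.d. standard Gaussian and independent of $h_0$. Each coordinate of $\sqrt m\,h_l$ obeys (3), with $v_l$ replaced by $\|h_l\|^2$.

**Lemma 1.** *Let $\tau\to0$.*

*(a) If $l\to\infty$, then $\mathbb P(d_l=0)\to0$ and $v_l/v_{l-1}=1+(1+o(1))\delta$.*

*(b) Take $\tau\xi_l=B(l\delta)-B((l-1)\delta)$ for $l\ge1$. If $i\ge1$, $i\delta\to u$ and $j\delta\to u'>u$, then $d_i\cdots d_j\to\mathbf 1\{\mathcal D\cap[u,u']=\emptyset\}$ in probability. The same holds for any one neuron of the network if also $m\to\infty$.*

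*(c) If $w\delta\to\infty$, the gates $(d_{w+l})_{l\ge1}$ can be coupled with $\mathcal D_\infty$ so that the same conclusion holds for $\mathcal D_\infty$.*

*Proof.* Let $V_l$ denote either $v_l$ or $\|h_l\|^2$. The identity $\phi(g)^2=g^2-g_-^2$ gives

$$V_l=V_{l-1}(1+\delta+X_l-\delta\epsilon_l).\tag{11}$$

For (3) we have $X_l=0$. For the network, $X_l$ is a martingale difference with variance at most $6\delta/m$. The term $\epsilon_l\ge0$ is at most the mean of $\xi_l^2\mathbf 1\{\text{pre-activation}<0\}$. Here the mean is an expectation for (3), and an average over neurons for the network. In particular, the factor in (11) tends to $1$ in probability, uniformly in $l$ and $m$.

Put $Y_l=H_0+\tau\sum_{j=1}^l\sqrt{V_{j-1}}\,\xi_j$. A negative pre-activation in block $l$ forces $Y_l<Y_{l-r}$ for $r=1,\dots,k$, for any $k\le l$. For fixed $k$, the probability of this is asymptotically at most the probability that a Gaussian random walk stays negative for $k$ steps. That probability tends to $0$ as $k\to\infty$. By Cauchy–Schwarz, $\mathbb E\epsilon_l\to0$ as $l\to\infty$. This proves (a).

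On a bounded time interval, the squares of $\delta+X_l-\delta\epsilon_l$ have total expectation $O(\delta+1/m)$. Taking logarithms in (11) shows that $\log V_l-l\delta\to0$ uniformly, in probability. Doob's inequality, after stopping, then gives $Y_l-Y(l\delta)\to0$ in the same sense.

By induction, $H_l=Y_l-\min\{0,Y_0,\dots,Y_l\}$. So some gate in $[i,j]$ is closed if and only if

$$\min_{i\le l\le j}Y_l\le\min\{0,Y_0,\dots,Y_{i-1}\}.$$

The event $\mathcal D\cap[u,u']\neq\emptyset$ has the same description in terms of $Y$, and ties have probability zero. This proves (b).

For (3) we have $\epsilon_l\le1/2$, so $v_l$ increases and $v_w\to\infty$ when $w\delta\to\infty$. Summing the increments in (11) gives $\delta\sum_{l<w}v_l\sim v_w$. Up to an error of at most $H_0$, the value $H_w$ equals $\max_{0\le l\le w}(Y_w-Y_l)$. After division by $\sqrt{v_w}$, this is the maximum of a Gaussian walk with step variances at most $\delta$ and total variance tending to $1$. Hence $H_w/\sqrt{v_w}$ converges in law to $|\xi_0|$. Restarting the proof of (b) at block $w$ proves (c). ∎

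The lemma holds along every sequence of indices. A shrinking interval can be enclosed in a short fixed one, which is rarely hit. So the convergence is uniform over all intervals in a compact time range. For (b), this range must exclude time $0$.

**Lemma 2.** *There are i.i.d. copies $\tilde W_l$ of $W_1$, independent of the forward pass, with the following property. Let $\tilde J$ be (2) with $\tilde W_l$ in place of $W_l$ and the same gates. Then $J_{a,b}-\tilde J$ has rank at most $b-a$. For $\tau\le1$,*

$$m^{-1}\,\mathbb E\|J_{a,b}-\tilde J\|_F^2\le Ce^{CT}m^{-1/2}.$$

*Proof.* Take independent copies $W_l'$ and set $\tilde W_l=W_l+(W'_l-W_l)\hat h_{l-1}\hat h_{l-1}^T$. Given the earlier blocks, $\tilde W_l$ has the law of $W_l$ and is independent of $\boldsymbol\xi_l$. This gives the independence and the rank bound.

The difference $E_l$ of the two partial products satisfies

$$E_l=D_l\big[E_{l-1}+\tau\tilde W_lE_{l-1}+\tau(W_l-\tilde W_l)J_{a,l-1}\big].$$

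The matrix $D_l$ is a contraction, and the last two terms are conditionally centered. Therefore

$$\mathbb E\|E_l\|_F^2\le(1+2\delta)\,\mathbb E\|E_{l-1}\|_F^2+4\delta\,\mathbb E\|J_{a,l-1}\|^2.$$

For the Schatten 4-norm and a fixed $M$, we have $\mathbb E\|(I+\tau W_l)M\|_4^4\le(1+C\delta)\|M\|_4^4$. Indeed, the term linear in $W_l$ has mean zero, and Hölder's inequality with (F1) bounds the others. Hence $\mathbb E\|J_{a,l}\|^2\le(me^{CT})^{1/2}$, and the claim follows by iteration. ∎

**Lemma 3.** *The function $\log Z$ is convex in $\theta$. It is nondecreasing and concave in $q$.*

*Proof.* Only concavity is not immediate from the sum over paths. Put $r_a=z$ and $r_l=d_l\big(\alpha_l+r_{l-1}/(1+\beta_lr_{l-1})\big)$. Multiplying out (7) from the right gives

$$\log Z=\sum_l\log(1+\beta_lr_{l-1})+\log(1+r_b).$$

This is built from increasing concave maps, so $\log Z$ is concave in $\alpha$ for fixed $\beta$. Multiplying from the left shows in the same way that it is concave in $\beta$ for fixed $\alpha$.

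Now draw a path with probability proportional to its weight, and fix real numbers $y_l$. Let $X$ and $X_2$ be the sums of $y_l$ and $y_l^2$ over the blocks where the path turns on. Define $X'$ and $X_2'$ likewise for turning off. The two separate concavities say that $\operatorname{Var}X\le\mathbb EX_2$ and $\operatorname{Var}X'\le\mathbb EX_2'$. Along the line $q_l(1+ry_l)$, the second derivative of $\log Z$ at $r=0$ is

$$\tfrac14\operatorname{Var}(X+X')-\tfrac12\mathbb E(X_2+X_2')\le0.$$

Continuity extends concavity to the boundary of the orthant. ∎

For the next lemma, split the blocks into consecutive *cells* $1,\dots,N$, each with at least $\gamma/\delta$ blocks. A cell is *hit* if it contains a closed gate. A sequence $\eta\in\{0,1\}^{\{0,\dots,N\}}$ is *allowed* if $\eta_{c-1}=\eta_c=0$ for every hit cell $c$. Let $\bar\theta_c$ be the average of $\theta$ over cell $c$.

**Lemma 4.** *For constant $q>0$,*

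$$Z\ge\sum_{\eta\text{ allowed}}z^{\eta_0}\prod_{c:\,\eta_c\ne\eta_{c-1}}\gamma\sqrt q\;e^{(\eta_c-\eta_{c-1})\bar\theta_c}.\tag{12}$$

*If a random allowed sequence has $\mathbb P(\eta_c=0)=\bar p$ for all $c$ and changes value $X$ times, then*

$$\Phi(z)\ge(1-\bar p)\log z+\mathbb EX\cdot\log(\gamma\sqrt q)-Tq.\tag{13}$$

*Proof.* Given $\eta$, keep the paths that start in state $\eta_0$, switch once in each cell where $\eta$ changes, and never switch otherwise. They are admissible. Summing over the switching blocks and applying Jensen's inequality gives (12). For (13), keep only the term of the random $\eta$ and take the expected logarithm. Since $\mathbb E(\eta_c-\eta_{c-1})=0$, the result does not depend on $\theta$. Now apply (8). ∎

## B Proof of Theorem 1

Let $n=b-a$, and let $\pi$ be the law of $(d_{a+1},\dots,d_b)$. It charges every pattern in $\{0,1\}^n$. By induction on $l$ and the law of large numbers, $\|h_l\|^2\to v_l$, and the empirical law of the $m$ gate patterns tends to $\pi$ in probability.

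By Lemma 2 and (F2), it suffices to treat $\tilde J$ with deterministic gates whose empirical law $\pi_m$ tends to $\pi$. This also covers i.i.d. gate patterns with law $\pi$. Put $f=\log\det(I+z\tilde J^T\tilde J)$.

**Step 1: an exact identity.** By Cauchy–Binet, $e^f=\sum_{|S|=|S'|}z^{|S|}(\det\tilde J_{S,S'})^2$.

The law of $X=I+\tau\tilde W_l$ is invariant under conjugation by diagonal sign matrices. Hence $\det X_{S,S'}$ and $\det X_{S,S''}$ are orthogonal in $L^2$ when $S'\ne S''$. Expanding a minor according to the set $P$ of indices that use the identity gives

$$\mathbb E(\det X_{S,S'})^2=\sum_{P\subseteq S\cap S'}k!\,(\delta/m)^k,\qquad k=|S|-|P|.$$

Applying Cauchy–Binet one block at a time, starting from the last, we obtain

$$\mathbb Ee^f=\sum_{S_a,\dots,S_b}z^{|S_a|}\prod_{l=a+1}^b\ \sum_{P_l\subseteq S_l\cap S_{l-1}}k_l!\,(\delta/m)^{k_l}.$$

Here all $S_l$ have the same size, $S_l$ avoids the closed gates of block $l$ for $l>a$, and $k_l=|S_l|-|P_l|$.

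Read $S_{l-1}\setminus P_l$ as the switches that turn off, and $S_l\setminus P_l$ as those that turn on. The product over the $m$ neurons of their functions $Z(q,\theta)$ is a Laurent polynomial in the variables $e^{\theta_l}$. Let $C_m(q)$ be its constant term. It collects exactly the families of paths in which equally many switches turn on and off in each block.

Let $\mathbf q_l$ be independent exponential variables with mean $1/(m\delta)$. Since $\mathbb E(\delta^2\mathbf q_l)^k=k!(\delta/m)^k$, we get

$$\mathbb Ee^f=\mathbb E\,C_m(\mathbf q).\tag{14}$$

**Step 2: the exponential rate.** Let $\chi(q)=\inf_\theta\mathbb E_\pi\log Z$. Then $0\le\chi\le C+C\log(1+Q)$.

Fix $\epsilon>0$. For large $m$ we have $\pi_m\le(1+\epsilon)\pi$. All coefficients are nonnegative and $\log Z\ge0$, so $C_m\le e^{(1+\epsilon)m\chi}$. Integrating against the density of $\mathbf q$ and letting $\epsilon\to0$ gives

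$$\limsup m^{-1}\log\mathbb Ee^f\le\sup_q(\chi-Q).$$

For the converse, consider a finite sum $P(\theta)=\sum_{j\in\mathbb Z^n}c_je^{\langle j,\theta\rangle}$ with $c_j\ge0$ and $c_0>0$. By the minimax theorem,

$$\inf_\theta\log P=\max\Big\{\sum_jp_j\log(c_j/p_j):\ p\text{ a probability vector},\ \sum_jp_j\,j=0\Big\}.$$

Rational $p$ are dense in this polytope. The constant term of $P^k$ is supermultiplicative in $k$. By the multinomial theorem and Stirling's formula, it therefore equals $(\inf_\theta P)^ke^{o(k)}$.

Apply this to the product of $Z$ over a list containing $\lceil m_0\pi(d)\rceil$ copies of each pattern $d$. Then $\inf\log P\ge m_0\chi(q)$. For large $m_0$, and then large $m$, the neurons contain $\lfloor(1-\epsilon)m/m_0\rfloor$ disjoint copies of the list. Discarding the other neurons cannot increase the constant term. Thus $\liminf m^{-1}\log C_m(q)\ge\chi(q)$.

Since $C_m$ is nondecreasing, (14) gives $\mathbb Ee^f\ge C_m(q)e^{-mQ}$. Hence $m^{-1}\log\mathbb Ee^f\to\sup_q(\chi-Q)$.

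**Step 3: concentration.** We have $0\le f\le Cm(1+\sum_l\|\tilde W_l\|)$, so (F1) gives $\mathbb Ee^{2f}\le e^{Cm}$. Let $\Omega=\{\max_l\|\tilde W_l\|\le C_0\}$. For a large constant $C_0$, Cauchy–Schwarz gives $\mathbb E[e^f;\Omega^c]\le1$.

On $\Omega$, (F2) shows that $f$ is $O(1)$-Lipschitz in the standard Gaussian entries of the matrices $\sqrt m\,\tilde W_l$. Let $\bar f$ be an extension with the same Lipschitz constant. By (F1), $f-\mathbb E\bar f$ is bounded in probability and $\log\mathbb Ee^f=\mathbb E\bar f+O(1)$. So $f/m$ converges in probability to the right side of (8).

Finally, $\|\tilde J\|\le(1+3\tau)^n$ with probability tending to one. A compactly supported law on $[0,\infty)$ is determined by the integrals in (8). The convergence of $\mu[\tilde J]$ follows. ∎

## C Proof of Theorem 2

By Lemma 2 and (F2), we may replace $J_{a,b}$ by $\tilde J$. Write $\tau\tilde W_l=\Xi(l\delta)-\Xi((l-1)\delta)$. Here $\Xi$ is a matrix Brownian motion, independent of the gates, whose entries have variance $u/m$ at time $u$.

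Expanding the product writes each entry of $\tilde J$ as a sum of iterated integrals

$$\int_{u_1<\dots<u_k}f_k(u;i_0,\dots,i_k)\,d\Xi_{i_ki_{k-1}}(u_k)\cdots d\Xi_{i_1i_0}(u_1).$$

To describe $f_k$, put $l_r=\lceil u_r/\delta\rceil$, $l_0=a+1$ and $l_{k+1}=b+1$. Then $f_k$ is the indicator that $a<l_1<\dots<l_k\le b$ and that, for each $r$, neuron $i_r$ has no closed gate in $[l_r,l_{r+1})$.

Build a second product $J'$ from the same $\Xi$, with parameters $\tau',a',b'$ and with i.i.d. gate patterns given by (3). Use the same initial value and the same Brownian motion for neuron $i$ in both models. The Itô isometry gives

$$\frac1m\mathbb E\|\tilde J-J'\|_F^2=\sum_{k\ge0}m^{-k-1}\sum_{i_0,\dots,i_k}\int_{u_1<\dots<u_k}\mathbb P(f_k\ne f_k')\,du.\tag{15}$$

Let $\tau'\to0$ with $a'\tau'^2\to s$ and $b'\tau'^2\to t$. By Lemma 1(b), for almost every $u$, both $f_k$ and $f'_k$ converge in probability to the corresponding indicator built from the sets $\mathcal D$. By exchangeability, this is uniform in the indices. The $k$-th term of (15) is at most $(t+1)^k/k!$. So (15) is at most $o(1)+\epsilon(\tau')$, where $\epsilon(\tau')\to0$ does not depend on $m$.

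For fixed $\tau'$, Appendix B gives $\mu[J']\to\mu^{\tau'}_{a',b'}$. In the bounded Lipschitz metric, (F2) therefore yields

$$\limsup\ \mathbb E\,\operatorname{dist}\big(\mu[\tilde J],\mu^{\tau'}_{a',b'}\big)\le\sqrt{\epsilon(\tau')}.$$

Hence the laws $\mu^{\tau'}_{a',b'}$ form a Cauchy family, and $\mu[\tilde J]$ converges in probability to their limit. ∎

The second moments of $\mu^\tau_{a,b}$ are at most $e^T$, so the integrals $\Phi(z)$ converge as well.

## D Proof of Theorem 3

Take $a=\lfloor s/\delta\rfloor$ and $b=\lfloor t/\delta\rfloor$. For $s>0$ we show that, as $R\to\infty$,

$$\Psi(R):=\int\log(e^{-R}+\sigma^2)\,d\mu_{s,t}=\lim_{\tau\to0}\big(\Phi(e^R)-R\big)\sim-\psi_R,\qquad\psi_R:=\sqrt{6KR\log R}.\tag{16}$$

Fix an integer $k\ge2$. In the estimates below, $\tau\to0$ first and then $R\to\infty$. Put

$$N=\Big\lceil\frac{2kR}{3\log R}\Big\rceil,\qquad p=2\sqrt{K/N},\qquad\rho(u)=\frac1K\int_s^u\kappa^2.$$

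Then $Rp\sqrt k\sim\psi_R$. Cell $c$ consists of the blocks with $\rho(l\delta)\in(\frac{c-1}N,\frac cN]$. Besides cells $1,\dots,N$, we use $k+1$ further cells on each side.

By (4), (5) and Lemma 1, for bounded $r$ and uniformly in the position,

$$\mathbb P(\text{one of }r\text{ given consecutive cells is hit})=p\,(\sqrt r+o(1)).\tag{17}$$

Let $\Delta_r=\sqrt{r+1}-\sqrt r$. Taking differences in (17), a given cell is hit and the next $r$ are not with probability $p(\Delta_r+o(1))$. Likewise, $r$ given consecutive cells are unhit and both of their neighbors are hit with probability $p(\Delta_r-\Delta_{r+1}+o(1))$.

### D.1 Lower bound

Point $c$ is the boundary between cells $c$ and $c+1$. Set $\eta_c=0$ if this point touches a hit cell, or if it lies inside a run of fewer than $k$ unhit cells between two hit cells. Otherwise set $\eta_c=1$. This sequence is allowed, and $\mathbb P(\eta_c=0)=p(w_k+o(1))$ with

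$$w_k=\sqrt2+\sum_{r=2}^{k-1}(r-1)(\Delta_r-\Delta_{r+1})=\sqrt k-(k-2)\Delta_k.$$

Note that $w_k/\sqrt k\to1/2$ as $k\to\infty$. A change of $\eta$ requires a hit cell followed or preceded by $k$ unhit cells. So the expected number of changes is at most $Np(k^{-1/2}+o(1))$.

Using independent coins, set further values of $\eta$ to $0$, so that all the probabilities $\mathbb P(\eta_c=0)$ equal their former maximum. This adds $o(Np)$ changes in expectation.

Cells have duration of order $1/N$, which exceeds $1/R$. Apply (13) with $\gamma=1/R$ and $q=\sqrt R$:

$$\Psi(R)\ge-Rp\,(w_k+o(1))-\tfrac34Np\,(k^{-1/2}+o(1))\log R-(t-s)\sqrt R.$$

The right side is $-\big(w_k/\sqrt k+\frac12+o(1)\big)\psi_R$. Letting $k\to\infty$ gives $\liminf\Psi(R)/\psi_R\ge-1$.

### D.2 Upper bound

Choose $\theta_l=R(1-\rho(l\delta))$, and let $q$ be arbitrary.

A path is determined by its *off-runs*. An interior off-run turns off in block $j$, turns on in block $i\ge j$, and covers the gates in $[j,i)$. A boundary off-run starts at time $s$ or ends at time $t$. Measure lengths by increments of $\rho$. After division by $z=e^R$, a path has a factor $\delta\sqrt{q_l}$ for each switch and a factor $e^{-R\cdot\text{length}}$ for each off-run.

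Define the *cost* of a path by

$$\mathcal C=R\cdot(\text{total length off})+\tfrac32\log R\cdot\#\{\text{interior off-runs that cover a closed gate}\}.$$

Let $\mathcal M$ count the unhit cells among $k+1,\dots,N$ that have a hit cell among the preceding $k$. We claim that every admissible path satisfies

$$\mathcal C\ge R\mathcal M/N-3\log R.\tag{18}$$

Consider a maximal run of $r$ unhit cells between two hit cells. It contributes at most $\min(r,k)$ to $\mathcal M$. There are two cases.

- One off-run covers the nearest closed gates on both sides. Then these cells add $Rr/N$ to the cost.
- The two gates are covered by different off-runs. If this case occurs $g$ times, at least $g-1$ interior off-runs cover a closed gate.

The final run of unhit cells contributes at most $k$ to $\mathcal M$. Since $Rk/N\le\frac32\log R$, the claim (18) follows. By (17), $\mathbb E\mathcal M=Np(\sqrt{k+1}-1+o(1))$.

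Fix $\epsilon\in(0,1)$ and factor $e^{-(1-\epsilon)\mathcal C}$ out of each path weight. What remains is a product of weights $\tilde w$ over the off-runs. For an interior run,

$$\tilde w=\delta^2\sqrt{q_iq_j}\;e^{-\epsilon R\cdot\text{length}}\;R^{\frac32(1-\epsilon)\mathbf 1\{\text{the run covers a closed gate}\}}.$$

The sum of these products over all sets of runs is at most $\exp(\sum\tilde w)$, where $\sum\tilde w$ is taken over all possible runs. Therefore

$$\log Z-R\le-(1-\epsilon)(R\mathcal M/N-3\log R)+\sum\tilde w.$$

By (4) and Lemma 1, the interval $[j,i)$ contains a closed gate with probability at most $C\sqrt{(i-j)\delta}$, plus a term that tends to zero uniformly as $\tau\to0$. Also $\rho'$ is bounded below, and $2\sqrt{q_iq_j}\le q_i+q_j$. So for large $R$ and small $\tau$, the interior runs contribute in expectation at most

$$CQ\int_0^\infty e^{-c\epsilon Ru}\big(1+R^{\frac32(1-\epsilon)}\sqrt u\big)\,du\le C_\epsilon\big(R^{-1}+R^{-3\epsilon/2}\big)Q\le Q/2.$$

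The boundary runs contribute at most $1+2\sqrt{TQ}\le1+2T+Q/2$. Thus, uniformly in $q$,

$$\mathbb E\log Z-Q-R\le-(1-\epsilon)\Big(\frac{\sqrt{k+1}-1}{\sqrt k}+o(1)\Big)\psi_R.$$

Apply (8), and let $k\to\infty$ and $\epsilon\to0$. This proves (16).

### D.3 From the determinant to the tail

The function $g(R)=-\Psi'(R)=\int(1+e^R\sigma^2)^{-1}d\mu_{s,t}$ is nonincreasing. The monotone density theorem [18, Theorem 1.7.2] says that if $g$ is monotone and $\int_0^Rg\sim R^{1/2}\ell(R)$ with $\ell$ slowly varying, then $g(R)\sim\frac12R^{-1/2}\ell(R)$. So (16) gives $g(R)\sim\psi_R/(2R)$. Moreover,

$$g(R+\sqrt R)-e^{-\sqrt R}\le\mu_{s,t}(\sigma^2\le e^{-R})\le(1+e^{-\sqrt R})\,g(R-\sqrt R).$$

Setting $R=2\log(1/\varepsilon)$ proves (9).

### D.4 The case $s=0$

Let $\Pi$ project onto the coordinates where $h_0$ vanishes. Its rank divided by $m$ tends to $1/2$ in probability. For these neurons $0\in\mathcal D$, so the limiting indicators in Appendix C vanish when $i_0$ is one of them. The Itô isometry gives $m^{-1}\mathbb E\|\tilde J\Pi\|_F^2\to0$. Hence $\mu_{0,t}(\{0\})\ge1/2$.

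Conversely, fix $\bar p\in(1/2,1)$ and use $N$ cells of equal duration. Set $\eta_c=0$ at the points that touch a hit cell. By (4), this has probability below $\bar p$ for large $N$ and small $\tau$. Raise every such probability to $\bar p$ with independent coins. Then (13) with $q=1$ gives $\Psi(R)\ge-\bar pR-C_N$. Since $\Psi(R)/R\to-\mu_{0,t}(\{0\})$, the atom has mass at most $\bar p$. Let $\bar p\downarrow1/2$. ∎

## E Proof of Theorem 4

Assume first that $a\delta\to\infty$. We prove that, for every $\lambda$,

$$T^{-1}\Phi(e^{-\lambda T})\to F(\lambda).\tag{19}$$

Give an interval $[u,u']$ the weight $qe^{-\lambda(u'-u)}du\,du'$. Let $\zeta(r)$ be the total weight of all finite families of disjoint intervals in $[0,r]$, including the empty family. Then $\zeta'(r)=q\int_0^r\zeta(u)e^{-\lambda(r-u)}du$. So $\zeta''+\lambda\zeta'=q\zeta$, with $\zeta(0)=1$ and $\zeta'(0)=0$. Solving,

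$$\zeta(r)=e^{-\lambda r/2}\Big(\cosh\omega r+\frac\lambda{2\omega}\sinh\omega r\Big),\qquad0\le\frac{\zeta'(r)}{\zeta(r)}=\frac q{\lambda/2+\omega\coth\omega r}\le|\lambda|+\sqrt q.$$

Since $\nu((r,\infty))$ is the density of $U$, Fubini's theorem gives $G(\lambda,q)=\int\log\zeta\,d\nu$.

### E.1 Lower bound

Fix $q,\gamma>0$ and an integer $n$. Split the blocks into $N\sim T/\gamma$ nearly equal cells of duration at least $\gamma$. Let $\theta$ be arbitrary. Extend its cell averages by $\bar\theta_c=\log z=-\lambda T$ for $c\le0$ and $\bar\theta_c=0$ for $c>N$. Declare these extra cells unhit.

For $1-n\le w\le N-1$, put

$$Z_w=\sum\ \prod_rq\gamma^2e^{\bar\theta_{c_r}-\bar\theta_{c_r'}}.$$

The sum is over all sequences $w<c_1<c_1'<c_2<c_2'<\dots\le w+n$ for which every cell in every $[c_r,c'_r]$ is unhit.

The windows with $w$ in one residue class modulo $n$ are disjoint. Each term in the product of their $Z_w$ determines an allowed sequence $\eta$. Its weight is the corresponding term of (12), up to a bounded factor from the extra cells. Each $\eta$ arises at most $4^n$ times. Averaging over the residue classes gives

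$$\log Z\ge\frac1n\sum_w\log Z_w-C,$$

with $C$ independent of $\theta$ and $T$.

Let $f(\bar\theta_{w+1},\dots,\bar\theta_{w+n})$ be the mean of $\log Z_w$ when the hits come instead from $\mathcal D_\infty$, on cells of length $\gamma$. There are finitely many hit patterns, and $\log Z_w\ge0$. So Lemma 1(c) gives $\mathbb E\log Z_w\ge(1-o(1))f$, uniformly in $w$ and $\theta$. Declaring the extra cells unhit only increases the left side.

The function $f$ is convex and depends only on the differences of its arguments. For each $1\le i<n$, telescoping gives

$$\sum_w(\bar\theta_{w+i+1}-\bar\theta_{w+i})=\lambda T.$$

Hence the average of the $N+n-1$ argument vectors is linear in $i$, with slope tending to $\lambda\gamma$. Jensen's inequality and (8) yield

$$\liminf T^{-1}\Phi(e^{-\lambda T})\ge\frac{f(\lambda\gamma,2\lambda\gamma,\dots,n\lambda\gamma)}{n\gamma}-q.$$

Let $n\to\infty$ with $n\gamma=T_0$ fixed. The sum $Z_w$ factorizes over runs of unhit cells, and every factor is at least $1$. The factor of a gap of length $r$ is a Riemann sum converging to $\zeta(r)$. By Fatou's lemma,

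$$\liminf f\ge\int(T_0-r)_+\log\zeta(r)\,\nu(dr).$$

Letting $T_0\to\infty$ and optimizing over $q$ gives the lower bound in (19).

### E.2 Upper bound

Choose $\theta_l=\lambda\delta(l-b)$, and let $q$ be arbitrary. A path now has a factor $\delta\sqrt{q_l}$ for each switch, and a factor $e^{-\lambda\delta}$ for each block that it enters while on.

Fix $T_0\ge1$ and put $n=\lceil T_0/\delta\rceil$. Let $Z^*_w$ be the sum of these weights over admissible paths on blocks $w+1,\dots,w+n$, with either initial state. Let $Q_w$ be the part of $Q$ from these blocks. Then

$$1\le Z_w^*\le2e^{|\lambda|n\delta}\prod_l(1+\delta\sqrt{q_l})^2\le\exp\big(C_{T_0}(1+\sqrt{Q_w})\big).\tag{20}$$

Cut each path into windows, bound the two incomplete windows as in (20), and average over the $n$ positions of the cuts. This gives

$$\log Z\le\frac1n\sum_{w=a}^{b-n}\log Z^*_w+C_{T_0}(1+\sqrt Q).\tag{21}$$

Next we compare the windows. For a common argument $q\in[0,\infty)^n$, we claim that, uniformly in $q$ and $w\ge a$,

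$$|\mathbb E\log Z_w^*(q)-\mathbb E\log Z^*_a(q)|\le o(1)\,(1+Q_w).\tag{22}$$

By (20), it suffices to treat bounded $Q_w$. Couple the gates of both windows with the same $\mathcal D_\infty$, using Lemma 1(c). A path with $k$ switches has at most $2^k$ on-runs. So it is admissible in exactly one of the two windows with probability at most $2^ko(1)$. Summing as in (20), with $2\sqrt{q_l}$ in place of $\sqrt{q_l}$, gives $\mathbb E|Z^*_w-Z_a^*|=o(1)$. Both sums are at least $1$, so (22) follows.

There are $N=b-a-n+1\sim T/\delta$ windows. Every coordinate of the average of their arguments is at most $\bar q=Q/(N\delta)$. By (21), (22) and the concavity and monotonicity in Lemma 3,

$$T^{-1}(\mathbb E\log Z-Q)\le T_0^{-1}\,\mathbb E\log Z_a^*(\bar q,\dots,\bar q)-\bar q+o(1)(1+\bar q).$$

By (20), only bounded $\bar q$ matter in the supremum over $q$.

For constant $\bar q$, Lemma 1(c) and dominated convergence show that $Z_a^*$ converges in $L^1$ to the corresponding integral over switching times in $[0,T_0]$. This integral factorizes over the components of $[0,T_0]\setminus\mathcal D_\infty$. An interior gap of length $r$ contributes $\zeta(r)$. A component of length $r$ that touches an endpoint contributes at most $2e^{(|\lambda|+\sqrt{\bar q})r}$, and its mean length is at most $\mathbb EU<\infty$. Hence

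$$\limsup\mathbb E\log Z_a^*\le T_0\,G(\lambda,\bar q)+C(1+|\lambda|+\sqrt{\bar q}),$$

where $C$ is absolute. By monotonicity in $\bar q$, the bound holds uniformly on bounded sets. Since $G\le|\lambda|+\sqrt q$, letting $T_0\to\infty$ completes the proof of (19).

### E.3 The limit law

With $y=T^{-1}\log\sigma^2$, the quantity $T^{-1}\log(1+e^{-\lambda T}\sigma^2)$ is within $T^{-1}\log2$ of $(y-\lambda)_+$. So the convex functions $\lambda\mapsto\int(y-\lambda)_+\,d\mu^\tau_{a,b}$ converge to $F$. Therefore $\mu^\tau_{a,b}(y>\lambda)\to-F'(\lambda)$ wherever $F$ is differentiable.

*The upper edge.* The ratio $G(\lambda,q)/q$ decreases in $q$. As $q\to0$, it tends to $\mathbb E\int_0^Ue^{-\lambda u}du$. Thus $F(\lambda)>0$ exactly when this expectation exceeds $1$. The expectation decreases in $\lambda$, equals $2\log2$ at $\lambda=0$, and equals $1/2$ at $\lambda=1$. The arcsine law gives

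$$\mathbb Ee^{-\lambda U}=\frac{\Gamma(\lambda+1/2)}{\sqrt\pi\,\Gamma(\lambda+1)}.$$

So $F(\lambda)>0$ exactly when $\lambda<\lambda_*$.

*The total mass.* As $\lambda\to-\infty$, dominated convergence in (10) gives $G(\lambda,1)/|\lambda|\to1$. Hence $-F'(\lambda)\to1$, and no mass escapes. The limit $\Lambda=F''$ is therefore a probability measure.

*The mean.* The mean of $\Lambda$ is the limit of $F(\lambda)+\lambda$ as $\lambda\to-\infty$. For $\lambda<0$,

$$G(\lambda,q)+\lambda=\int\log\big(e^{\lambda r}\zeta(r)\big)\,\nu(dr)\le\sqrt q.$$

For fixed $q$, the integrand is at most $r\sqrt q$ and tends to $-\infty$ for every $r>0$. By Fatou's lemma the integral tends to $-\infty$. This is uniform for bounded $q$, since $G$ increases in $q$. For large $q$ we use $G+\lambda-q\le\sqrt q-q$. Thus the mean is $-\infty$.

### E.4 General starting block

By passing to subsequences, it remains to treat $a\delta\to s\in(0,\infty)$. By Theorem 3, no $\mu_{s,t}$ has an atom at zero. By Theorem 2 and a diagonal argument, we can choose $a'$ with $a'\delta\to\infty$ so slowly that

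$$(a'-a)\delta=o(T)\qquad\text{and}\qquad\mu^\tau_{a,a'}\big(|\log\sigma|\ge\sqrt T\big)\to0.$$

Since $J_{a,b}=J_{a',b}J_{a,a'}$, fact (F3) shows that $T^{-1}\log\sigma^2$ has the same limit law under $\mu^\tau_{a,b}$ and under $\mu^\tau_{a',b}$. ∎
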